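# Bandwidth and model selection for prediction reduced to the estimation of weighted target means

Claude

*Autonomous unpublished manuscript*

**Abstract**

In statistical matching, responses are observed only in a source sample, and one wants either to predict the responses of a target population or to estimate their mean. A good predictor gives a good estimate of the mean. We prove a converse that identifies the cost of tuning a predictor without target responses. It holds in every model with i.i.d. source observations and for every known separable norm, such as the root averaged squared error over a given target sample. Consider a required accuracy that depends on the unknown distribution and varies over an arbitrary compact positive range. Up to an absolute constant in the risk and a factor seven in the sample size, it is attainable if and only if two conditions hold. Prediction must be possible when the accuracy level is given, and each weighted target mean must be estimable when it is not. For squared error, the first of these risks enters with constant one. The proof rests on a selector that calibrates its penalty from two independent sets of estimated means. For geometric bandwidth grids, its oracle inequality does not depend on the length of the grid.

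**Keywords** Bandwidth selection · Statistical matching · Covariate shift · Adaptive estimation · Oracle inequality

**Mathematics Subject Classification** 62G05 · 62G08 · 62C20

## 1 Introduction

Smoothing parameters are usually chosen by confronting predictions with observed responses. In data matching, imputation and counterfactual analysis, this cannot be done in the population of interest. One observes $(X^0,Y^0)$ in a source population but only $X^1$ in the target, and assumes that both share the regression function $m$. Barbeito et al. (2022) distinguish two tasks: predicting the individual target responses, and estimating their mean $\mathbb E[m(X^1)]$. Their Proposition 1 bounds the error in the second task by the error in the first. They then choose a Nadaraya–Watson bandwidth by a smoothed bootstrap estimate of the mean averaged squared error (MASE) over the target sample, and name general model selection for prediction as their first extension.

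This raises the question of when such tuning is possible at all. If both populations have the same regular design, not knowing the smoothness of $m$ typically costs nothing (Efromovich and Pinsker 1984). If the target is concentrated at one point, it costs a logarithmic factor (Lepski 1990; Brown and Low 1996). Matching problems lie anywhere between these extremes. Moreover, their source density is unknown and their errors may be heteroscedastic and heavy tailed.

We show that the answer is always decided by the second task, once the target may be reweighted. Let $\rho(P)$ be the accuracy required under the source distribution $P$, for instance the minimax rate for its smoothness class. For sample size $n$, consider the smallest achievable ratio of risk to required accuracy in three problems:

- $\mathrm{PRED}_n$, for fully data-driven prediction;
- $\mathrm{ORAC}_n$, for prediction when the accuracy level is given;
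- $\mathrm{MEAN}_n$, for data-driven estimation of the hardest single weighted target mean.

For the root MASE, in every i.i.d. model and for every $\rho$ bounded away from zero and infinity, our main result is

$$\max\{\mathrm{ORAC}_n,\mathrm{MEAN}_n\}\le \mathrm{PRED}_n,\qquad \mathrm{PRED}_{n+6k}\le \mathrm{ORAC}_n+C\,\mathrm{MEAN}_k. \tag{1}$$

Here $C$ is an absolute constant. The same holds for any known separable norm and any moment of order at least one, with $6\,\mathrm{ORAC}_n$ in the upper bound. Thus, apart from constant factors in risk and sample size, any obstacle to tuning is already present in the estimation of one real number. For nested classes with regular rates, this gives a necessary and sufficient condition for the existence of a rate-adaptive predictor.

Several strands of literature are related. Bandwidths for counterfactual means were studied by Frölich (2005) and Häggström and de Luna (2014), and weighted cross-validation by Sugiyama et al. (2007) and Galdo et al. (2008). Rates under covariate shift are known for particular classes, see Kpotufe and Martinet (2021) and Zamolodtchikov (2026). Wang (2023) tunes kernel ridge regression with imputed target responses, up to logarithmic factors. The general theory of adaptation goes back to Lepski (1991) and is surveyed in Lepski (2022). Cai and Low (2005) characterize its cost for a linear functional over convex classes in Gaussian white noise.

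Closest to our work are selection rules based on pairwise comparisons. They originate with Yatracos (1985), see also Devroye and Lugosi (2001). Goldenshluger (2009) aggregates estimators in white noise by estimating linear functionals, with a remainder that grows with the number of candidates. Juditsky and Nemirovski (2021) treat convex sets in Gaussian, Poisson and discrete models. They reduce adaptation in a seminorm to pairs of sets, at the cost of a sample size factor that is logarithmic in the number of sets.

Such comparisons, with a union bound, would give a version of (1) whose loss grows with the number of accuracy levels. That cannot decide whether adaptation is free, since the costs in question grow slowly themselves. To our knowledge, (1) is the first reduction to linear functionals with neither this loss nor assumptions on the model. The loss is not an artifact of the union bound: we show that it is unavoidable for rules that see only one pilot estimate.

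Our selector estimates every comparison twice and inspects the comparisons in a fixed order. Only the *first* large error of the first copy has to be detected by the second copy, and this needs no union bound. The device combines symmetrization (Pollard 1984), discrepancy penalties (Bartlett et al. 2002) and fixed-sequence testing (Westfall and Krishen 2001) with Lepski's comparison across scales. The resulting penalty is inserted into criteria modelled on Goldenshluger and Lepski (2011) and on the $Q$-aggregation of Dai et al. (2012).

Section 2 presents the method and the main results. Section 3 examines which of their features are necessary. Section 4 specializes to the Nadaraya–Watson bandwidth, and Sect. 5 concludes. All proofs are given in the Appendix.

## 2 The selection method

### 2.1 The criterion functions

We condition on the target sample $X^1_1,\dots,X^1_{n_1}$, taken to be independent of the source sample, and identify a function with its values at these points. With

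$$\|g\|^2=\frac1{n_1}\sum_{j=1}^{n_1}g(X^1_j)^2, \tag{2}$$

the MASE of a predictor $\hat m$ is $\mathbb E\|\hat m-m\|^2$. The linear functionals of norm at most one are the weighted target means

$$\ell(m)=\frac1{n_1}\sum_{j=1}^{n_1}w_j\,m(X^1_j),\qquad \frac1{n_1}\sum_{j=1}^{n_1}w_j^2\le1 .$$

The choice $w_j\equiv1$ gives the counterfactual mean, and other weights give subgroup means and contrasts. Very little of this structure is needed. We assume

**(A1)** The source observations are i.i.d. with distribution $P\in\mathcal P$. The object of interest $m=m_P$ lies in a separable real normed space $E$ whose norm is known. The risk is $\mathcal R_P(\hat m)=(\mathbb E_P\|\hat m-m_P\|^p)^{1/p}$ for some $1\le p<\infty$.

Sharper constants are obtained under the following condition, which covers the MASE.

**(A2)** $E$ is a Hilbert space and $p=2$.

Let $\mathcal L$ be the set of linear functionals on $E$ of norm at most one. We keep calling them weighted means. Estimators may be randomized. The letter $C$ denotes absolute constants, which in particular do not depend on $p$.

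Let $z_1,\dots,z_H\in E$ be candidate predictors. They are computed from a training sample, on which we condition. Put $\mathbb D=\{2^a:a\in\mathbb Z\}$.

**(A3)** Each candidate is assigned a scale $u_h\in\mathbb D$, and at most $L$ candidates share the same scale.

The scales are chosen by the user. One should think of $u_h$ as the additional error that is tolerable when $z_h$ is the right candidate. For a kernel smoother, a small multiple of its standard deviation is natural.

For every $\ell\in\mathcal L$, let $\hat\theta_\ell$ be an estimator of $\ell(m)$ based on $k$ source observations. No linearity in $\ell$ is required. Their accuracy

$$\tau=\tau(P)=\sup_{\ell\in\mathcal L}\big(\mathbb E_P|\hat\theta_\ell-\ell(m)|^p\big)^{1/p} \tag{3}$$

is unknown and is not used by the method. Take six validation blocks of $k$ source observations each, disjoint from each other and from the training sample.

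**Step 1** Put $\Delta_{ij}=\|z_i-z_j\|$. For $i<j$, choose $\ell_{ij}\in\mathcal L$ with $\ell_{ij}(z_j-z_i)=\Delta_{ij}$.

**Step 2** Let $T_{ij}$ be the median of the three values of $\hat\theta_{\ell_{ij}}$ on blocks 1–3, and $T'_{ij}$ the median on blocks 4–6. Extend $\ell_{ij}$, $T_{ij}$ and $T'_{ij}$ antisymmetrically to all $i,j$.

**Step 3** For $x\in\mathbb D$ with $x\ge u_h$, compute

$$W_h(x)=\max\big\{|T_{ij}-T'_{ij}|:\ u_i,u_j\in[u_h,x]\big\}.$$

The calibrated scale of candidate $h$ is

$$\hat u_h=\min\big\{x\in\mathbb D:\ x\ge u_h,\ \ W_h(y)\le2y\text{ for all }y\in\mathbb D\text{ with }y\ge x\big\}. \tag{4}$$

**Step 4** For a general norm, let $\hat h$ minimize

$$\Gamma(i)=\max_j\big\{T_{ij}-\ell_{ij}(z_i)+3\hat u_i-3\hat u_j\big\}. \tag{5}$$

Under (A2) we use a second criterion. The difference $\|z_i-m\|^2-\|z_j-m\|^2$ depends on $m$ only through $\ell_{ij}(m)$, and is estimated by

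$$\hat D_{ij}=\|z_i\|^2-\|z_j\|^2+2\Delta_{ij}T_{ij}.$$

For a probability vector $\pi$, write $z_\pi=\sum_i\pi_iz_i$. Given $\eta\in(0,1]$, let $\hat\pi$ minimize the convex function

$$\Psi(\pi)=\max_j\sum_i\pi_i\Big\{\hat D_{ij}+\frac\eta2\Delta_{ij}^2-\eta\|z_i-z_\pi\|^2+\frac{18}\eta\big(\hat u_i^2-\hat u_j^2\big)\Big\}. \tag{6}$$

If there are several minimizers, take the smallest index in (5) and the vector of least Euclidean length in (6).

### 2.2 Finite sample theory

#### 2.2.1 Oracle inequalities

With $\tau_L=L^{1/p}\tau$, define

$$R_h=u_h+\tau_L\big\{\log_2(2+2\tau_L/u_h)\big\}^{1/p}.$$

This quantity does not involve $H$, and

$$R_h\le3u_h\quad\text{whenever}\quad\tau_L\le u_h. \tag{7}$$

The central fact is that the calibrated scales control all comparisons with any given candidate.

**Lemma 1** *Assume (A1), (A3) and $\tau<\infty$, and fix $h$. There is a random variable $V$ with $(\mathbb E V^p)^{1/p}\le CR_h$ such that $\hat u_h\le V$ and*

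$$|T_{ih}-\ell_{ih}(m)|\le3\max\{V,\hat u_i\}\qquad\text{for all } i. \tag{8}$$

**Theorem 1** *Assume (A1) and (A3). For every $P$ with $\tau(P)<\infty$,*

$$\mathcal R_P(z_{\hat h})\le\min_h\big\{3\|z_h-m\|+CR_h\big\}. \tag{9}$$

*If (A2) holds as well, then*

$$\mathbb E\Big[\eta\|z_{\hat\pi}-m\|^2+(1-\eta)\sum_i\hat\pi_i\|z_i-m\|^2\Big]\le\min_h\Big\{\|z_h-m\|^2+\frac C\eta R_h^2\Big\}. \tag{10}$$

For $\eta=1$, the averaged predictor $z_{\hat\pi}$ satisfies an oracle inequality with leading constant one. If a single candidate is wanted, take $\eta<1$ and draw it from $\hat\pi$. The leading constant is then $1/(1-\eta)$.

#### 2.2.2 The attainable accuracies

**Definition 1** Let $\rho:\mathcal P\to(0,\infty)$. With all infima taken over estimators based on $n$ source observations, set

$$\mathrm{PRED}_n(\rho)=\inf_{\hat m}\sup_{P\in\mathcal P}\frac{\mathcal R_P(\hat m)}{\rho(P)},\qquad
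\mathrm{ORAC}_n(\rho)=\sup_{u>0}\ \inf_{\hat m}\sup_{P:\,\rho(P)\le u}\frac{\mathcal R_P(\hat m)}{u},$$

$$\mathrm{MEAN}_n(\rho)=\sup_{\ell\in\mathcal L}\ \inf_{\hat\theta}\sup_{P\in\mathcal P}\frac{(\mathbb E_P|\hat\theta-\ell(m_P)|^p)^{1/p}}{\rho(P)}.$$

A supremum over the empty set is zero.

The quantity $\mathrm{ORAC}_n$ involves only ordinary minimax risks, since the predictor may depend on $u$. The quantity $\mathrm{MEAN}_n$ involves only scalar problems, each solved separately.

**Theorem 2** *Assume (A1), and let $\rho$ be bounded away from zero and infinity. For all $n,k\ge1$,*

$$\max\{\mathrm{ORAC}_n(\rho),\mathrm{MEAN}_n(\rho)\}\le\mathrm{PRED}_n(\rho), \tag{11}$$

$$\mathrm{PRED}_{n+6k}(\rho)\le6\,\mathrm{ORAC}_n(\rho)+C\,\mathrm{MEAN}_k(\rho). \tag{12}$$

*If (A2) holds as well, then*

$$\mathrm{PRED}_{n+6k}(\rho)\le\mathrm{ORAC}_n(\rho)+C\,\mathrm{MEAN}_k(\rho). \tag{13}$$

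*The constant $C$ does not depend on the model, the norm, $p$ or $\rho$.*

To translate this into rates, we use two further conditions.

**(B1)** $\mathcal P=\bigcup_{\alpha\in A}\mathcal P_\alpha$, where $A\subset\mathbb R$ is compact and the classes $\mathcal P_\alpha$ increase with $\alpha$.

**(B2)** The rates $\psi_n:A\to(0,\infty)$ are continuous. For some $\beta\ge0$, they satisfy $\psi_n\le(N/n)^\beta\psi_N$ whenever $n\le N$.

Condition (B2) covers the usual products of powers of $n$ and $\log(en)$. Define

$$\rho_n(P)=\inf\{\psi_n(\alpha):P\in\mathcal P_\alpha\},\qquad s_n=\sup_{\alpha\in A}\ \inf_{\hat m}\sup_{P\in\mathcal P_\alpha}\frac{\mathcal R_P(\hat m)}{\psi_n(\alpha)}.$$

Thus $s_n$ is the normalized minimax risk when $\alpha$ is known, and $\mathrm{PRED}_n(\rho_n)$ is its counterpart when $\alpha$ is unknown.

**Corollary 1** *Assume (A1), (B1) and (B2). A rate-adaptive predictor exists, in the sense that $\limsup_n\mathrm{PRED}_n(\rho_n)<\infty$, if and only if*

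$$\limsup_n s_n<\infty\qquad\text{and}\qquad\limsup_n\mathrm{MEAN}_n(\rho_n)<\infty.$$

*If moreover (A2) holds and $\mathrm{MEAN}_n(\rho_n)\to0$, then $\limsup_n\mathrm{PRED}_n(\rho_n)=\limsup_n s_n$.*

The last statement says that, for squared error, tuning does not even affect the minimax constant when weighted means can be estimated faster than $m$. Any gap between the two rates suffices, however slowly it grows.

## 3 Study of optimality

We first ask whether $\tau^2$ is the right order for the remainder in (10). One might hope that choosing between predictors is easier than estimating means. It is not, even for two predictors.

**Theorem 3** *Assume (A1) and (A2), and let $\rho:\mathcal P\to(0,\infty)$. Suppose that for all $z_1,z_2\in E$, some rule based on $k$ observations returns a convex combination $\hat z$ of $z_1$ and $z_2$ with*

$$\mathbb E_P\|\hat z-m_P\|^2\le\min_{h=1,2}\|z_h-m_P\|^2+\rho(P)^2\qquad\text{for all }P\in\mathcal P.$$

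*Then $\mathrm{MEAN}_{3k}(\rho)\le16$.*

Together with Theorem 1, this shows that the ability to compare arbitrary pairs extends to any family satisfying (A3). With $18k$ validation observations, the regret against $z_h$ is at most $Cu_h^2$ whenever $u_h\ge16\sqrt L\,\rho(P)$. Some restriction like (A3) is needed, because for arbitrary families the optimal regret grows like $\log H$ even in Gaussian regression (Tsybakov 2003).

Next, we ask whether the second copy in Step 2 is needed. A common strategy compares the candidates with responses imputed from one pilot estimate $\tilde m$. Then $\hat\theta_\ell=\ell(\tilde m)$, and $\tau$ is defined by (3).

**Proposition 1** *Let $p\ge2$ and $J\ge1$. There are $J+1$ candidates in Euclidean $\mathbb R^J$, satisfying (A3) with $L=1$, with the following property. Suppose that a rule $\hat z$ uses the data only through $\tilde m$, and that*

$$(\mathbb E\|\hat z-m\|^p)^{1/p}\le c\,(\|z_h-m\|+u_h)$$

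*for all $m$, all distributions of $\tilde m$ and all $h$ with $u_h\ge\tau$. Then $c\ge J^{1/p}/2$.*

By (7) and (9), our selector satisfies this inequality with an absolute constant. Finally, the sample sizes on the two sides of (12) cannot all be taken equal.

**Proposition 2** *For every $J\ge1$, there are a finite regression model, with norm (2) and $p=2$, and a function $\rho$ such that $\mathrm{ORAC}_1(\rho)\le1$ and $\mathrm{MEAN}_1(\rho)\le1$, but $\mathrm{PRED}_1(\rho)\ge\sqrt J/2$.*

In the same model, $\mathrm{PRED}_7(\rho)\le C$ by Theorem 2.

## 4 Choosing the Nadaraya–Watson bandwidth

Let the covariates take values in $\mathbb R^d$, and use the norm (2). Split the $n_0=n+6k$ source observations as in Sect. 2.1. Let $\hat m_h$ be the Nadaraya–Watson estimator computed from the $n$ training observations, with any convention for a zero denominator, and let $\mathrm{MASE}(h)$ be its MASE.

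For an integer $L\ge1$, take any finite set $\mathcal H$ of bandwidths of the form $4^{-a/(dL)}$ with $a\in\mathbb Z$. Fix $\gamma>0$, and let $u_h$ be the smallest element of $\mathbb D$ that is at least $\gamma(nh^d)^{-1/2}$. Then (A3) holds. We suppose that $\hat\theta_\ell$ is jointly measurable in the weights and the data.

**Corollary 2** *Let the source sample be i.i.d., and let $\hat m$ be the average of the $\hat m_h$ obtained from (6) with $\eta=1$. For every $h\in\mathcal H$ with $L\tau^2\le\gamma^2/(nh^d)$,*

$$\mathbb E\|\hat m-m\|^2\le\mathrm{MASE}(h)+\frac{C\gamma^2}{nh^d}. \tag{14}$$

In the usual asymptotics, the variance part of $\mathrm{MASE}(h)$ has order $1/(nh^d)$. The remainder is then a fraction of order $\gamma^2$ of the MASE. The grid may extend arbitrarily far into undersmoothing and oversmoothing.

A simple choice of $\hat\theta_\ell$, which needs neither a pilot bandwidth nor a density estimate, is nearest neighbour matching. Let $\nu(j)$ index the source covariate in the block that is nearest to $X^1_j$, with ties broken by index. Put

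$$\hat\theta_\ell=\frac1{n_1}\sum_{j=1}^{n_1}w_jY^0_{\nu(j)},\qquad N_j=\#\{j':\nu(j')=\nu(j)\}.$$

**Proposition 3** *If $\mathrm{Var}(Y^0\mid X^0)\le\sigma^2$, these estimators satisfy*

$$\tau^2\le\frac{\sigma^2}{n_1}\max_j\mathbb E N_j+\frac1{n_1}\sum_{j=1}^{n_1}\mathbb E\big[m(X^0_{\nu(j)})-m(X^1_j)\big]^2. \tag{15}$$

The first term measures the overlap of the two samples, and the second the quality of the matches. Neither has to be known. With poor overlap or many covariates, other estimators of the means may be better, and any of them can be used in (14).

## 5 Conclusions and discussion

Prediction and the estimation of counterfactual means are usually linked in one direction only. We have shown that, for the purpose of tuning, the link also runs in the other. In any i.i.d. model, and up to constant factors in risk and sample size, data-driven prediction is as hard as the harder of two problems: prediction at a given accuracy level, and data-driven estimation of a weighted target mean. Upper and lower bounds for such means therefore transfer to bandwidth and model selection.

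Since $E$ is arbitrary, the results go beyond the MASE. For the maximal error over the target sample, the $\ell_{ij}$ can be taken as signed point evaluations. For the mean absolute error, they can be taken with weights $\pm1$. One may also let $m_P$ be a counterfactual density with the $L_1$ norm, which addresses the distributional extension raised by Barbeito et al. (2022).

Some limitations remain. Theorem 2 is a reduction, and does not evaluate $\mathrm{ORAC}_n$ or $\mathrm{MEAN}_n$ in a given model. The norm must be known, so an integrated error over an unknown target distribution is not covered directly. Neither the constants nor the number of blocks have been optimized, and we have not studied the numerical performance of the selector.

## Appendix

### A Proofs for Section 2

Write $e_{ij}=T_{ij}-\ell_{ij}(m)$, $e'_{ij}=T'_{ij}-\ell_{ij}(m)$ and $r_i=\|z_i-m\|$. The arrays $(e_{ij})$ and $(e'_{ij})$ are independent. A median of three estimates has error greater than $x$ only if two of them do. Hence, by Markov's inequality,

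$$\Pr(|e_{ij}|>x)\le3(\tau/x)^{2p},\qquad \Pr(|e'_{ij}|>x)\le3(\tau/x)^{2p}. \tag{16}$$

**Proof of Lemma 1.** *Definition of $V$.* Let $x\in\mathbb D$ with $x\ge u_h$. List the pairs $i<j$ with $u_i,u_j\le x$ in order of decreasing $\min(u_i,u_j)$, breaking ties in a fixed way. Let $\kappa(x)$ be the first pair in this list with $|e_{ij}|>3x$, if there is one. Define the events

$$A_x=\{W_h(x)>2x\},\qquad B_x=\{\kappa(x)\text{ exists and }|e'_{\kappa(x)}|>x\}.$$

For each outcome, neither event occurs once $x$ is large. Let $V$ be the smallest $x\in\mathbb D$ with $x\ge u_h$ such that no $A_y$ or $B_y$ with $y\ge x$ occurs. By (4), $\hat u_h\le V$.

*Proof of (8).* The case $i=h$ is trivial. For $i\ne h$, put $x=\max\{V,\hat u_i\}$. Then $u_i,u_h\le x$, both $W_h(x)$ and $W_i(x)$ are at most $2x$, and $B_x$ does not occur.

Suppose that $|e_{ih}|>3x$. Then $\kappa=\kappa(x)$ exists and comes no later in the list than the pair $\{i,h\}$. Both of its scales therefore lie in $[\min(u_i,u_h),x]$, so that

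$$|e_\kappa-e'_\kappa|=|T_\kappa-T'_\kappa|\le\max\{W_h(x),W_i(x)\}\le2x.$$

Since $|e_\kappa|>3x$, this gives $|e'_\kappa|>x$. Thus $B_x$ occurs, a contradiction.

*Tail of $V$.* The pair $\kappa(x)$ is determined by blocks 1–3. Conditioning on these blocks and using (16) gives

$$\Pr(B_x)\le3(\tau/x)^{2p},$$

whatever the length of the list. At most $S_x=L\log_2(2x/u_h)$ candidates have their scale in $[u_h,x]$. On $A_x$, some pair of them has $|e_{ij}|>x$ or $|e'_{ij}|>x$. Therefore $\Pr(A_x)\le3S_x(S_x-1)(\tau/x)^{2p}$, and

$$\Pr(A_x\cup B_x)\le3S_x^2(\tau/x)^{2p}. \tag{17}$$

We claim that there is $x_0\in\mathbb D$ with

$$u_h\le x_0\le8R_h\qquad\text{and}\qquad S_{x_0}\tau^p\le x_0^p.$$

If $\tau_L\le u_h$, take $x_0=u_h$. Otherwise put $\lambda=\log_2(2\tau_L/u_h)>1$, and take $x_0\in\mathbb D\cap[4\tau_L\lambda^{1/p},8\tau_L\lambda^{1/p})$. Then $\log_2(2x_0/u_h)\le\lambda+3+\log_2\lambda\le4\lambda$, and so $S_{x_0}\tau^p\le4\lambda\tau_L^p\le x_0^p$. This proves the claim.

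For integers $b\ge0$ we have $S_{2^bx_0}\le(1+b)S_{x_0}$. Since $\sum_{b\ge0}(1+b)^24^{-b}<3$, inequality (17) gives, for integers $a\ge0$,

$$\Pr(V>2^ax_0)\le3\sum_{b\ge a}(1+b)^24^{-bp}\le9(1+a)^24^{-ap}.$$

Finally, $V$ takes values in $\mathbb D$ and $\sum_{a\ge0}(1+a)^22^{-a}=12$. Hence

$$\mathbb E V^p\le x_0^p+\sum_{a\ge0}(2^{a+1}x_0)^p\Pr(V>2^ax_0)\le(1+108\cdot2^p)\,x_0^p\le(217x_0)^p.\qquad\square$$

**Proof of Theorem 1.** Fix $h$, and let $V$ be as in Lemma 1.

*Proof of (9).* For every $j$,

$$T_{hj}-\ell_{hj}(z_h)\le r_h+|e_{jh}|\le r_h+3V+3\hat u_j.$$

Since $\hat u_h\le V$, it follows that $\Gamma(h)\le r_h+6V$. For any $i$, take $j=h$ in (5). Using $\ell_{ih}(m-z_i)\ge\Delta_{ih}-r_h$ and (8), we get

$$\Gamma(i)\ge\Delta_{ih}-r_h-|e_{ih}|+3\hat u_i-3\hat u_h\ge\Delta_{ih}-r_h-6V.$$

Now $\Gamma(\hat h)\le\Gamma(h)$ implies $\Delta_{\hat hh}\le2r_h+12V$, and hence $r_{\hat h}\le3r_h+12V$. Minkowski's inequality gives (9).

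*Proof of (10).* Let $f_j(\pi)$ be the sum in (6), and put

$$v(\pi)=\sum_i\pi_i\|z_i-z_\pi\|^2=\sum_i\pi_i\|z_i\|^2-\|z_\pi\|^2.$$

The function $v$ is concave, so each $f_j$ is convex. The arrays $\hat D_{ij}$ and $\hat u_i^2-\hat u_j^2$ are antisymmetric, and $\sum_{i,j}\pi_i\pi_j\Delta_{ij}^2=2v(\pi)$. Consequently $\sum_j\pi_jf_j(\pi)=0$ for every $\pi$. By the minimax theorem for continuous convex–concave functions on a product of simplices,

$$\Psi(\hat\pi)=\max_{\pi'}\min_\pi\sum_j\pi'_jf_j(\pi)\le\max_{\pi'}\sum_j\pi'_jf_j(\pi')=0.$$

In particular, $f_h(\hat\pi)\le0$.

In a Hilbert space, $\Delta_{ih}\ell_{ih}=\langle z_h-z_i,\cdot\,\rangle$. Thus $\hat D_{ih}=r_i^2-r_h^2+2\Delta_{ih}e_{ih}$. By (8),

$$2\Delta_{ih}|e_{ih}|\le\frac\eta2\Delta_{ih}^2+\frac2\eta e_{ih}^2\le\frac\eta2\Delta_{ih}^2+\frac{18}\eta\big(V^2+\hat u_i^2\big).$$

Inserting this into $f_h(\hat\pi)\le0$ and using $\hat u_h\le V$ yields

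$$\sum_i\hat\pi_ir_i^2-\eta\,v(\hat\pi)\le r_h^2+\frac{36}\eta V^2.$$

Since $v(\hat\pi)=\sum_i\hat\pi_ir_i^2-\|z_{\hat\pi}-m\|^2$, taking expectations gives (10). $\square$

**Proof of Theorem 2.** Suppose that $\mathcal R_P(\hat m)\le c\rho(P)$ for all $P$. Then $\hat m$ has risk at most $cu$ on $\{\rho\le u\}$, and $\ell(\hat m)$ estimates $\ell(m)$ with risk at most $c\rho(P)$. This proves (11).

For the upper bounds, take finite numbers $\omega>\mathrm{ORAC}_n(\rho)$ and $\mu>\mathrm{MEAN}_k(\rho)$. If this is impossible, there is nothing to prove. Choose the estimators $\hat\theta_\ell$ so that $\tau(P)\le\mu\rho(P)$ for all $P$.

Fix an integer $L\ge1$ and put $t_h=2^{h/L}$. Let $h$ run through finitely many integers such that the intervals $(t_{h-1},t_h]$ cover the range of $\rho$. For each $h$, choose a predictor $z_h$, based on the $n$ training observations, with

$$\mathcal R_P(z_h)\le\omega t_h\quad\text{whenever}\quad\rho(P)\le t_h.$$

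Because $E$ is separable and $\omega>\mathrm{ORAC}_n(\rho)$, we may take each $z_h$ to have countably many values. Only countably many functionals then occur, so the whole procedure is measurable. Let $u_h$ be the smallest element of $\mathbb D$ that is at least $L^{1/p}\mu t_h$. Then (A3) holds.

Given $P$, take $h$ with $t_{h-1}<\rho(P)\le t_h$. Then $\tau_L\le u_h$, and by (7),

$$R_h\le6L^{1/p}\mu t_h,\qquad t_h\le2^{1/L}\rho(P).$$

Apply Theorem 1 conditionally on the training sample and integrate. With $L=1$, inequality (9) gives $\mathcal R_P(z_{\hat h})\le(6\omega+C\mu)\rho(P)$.

Under (A2), inequality (10) with $\eta=1$ gives

$$\mathcal R_P(z_{\hat\pi})^2\le4^{1/L}\big(\omega^2+CL\mu^2\big)\rho(P)^2.$$

Choose $L=\lceil\omega/\mu\rceil$. Then $4^{1/L}\le1+3/L$, $\omega^2/L\le\omega\mu$ and $L\mu^2\le\omega\mu+\mu^2$. After enlarging $C$, the right-hand side is at most $(\omega+C\mu)^2\rho(P)^2$.

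Letting $\omega$ and $\mu$ decrease to their limits proves (12) and (13). $\square$

**Proof of Corollary 1.** Both $s_n$ and $\mathrm{MEAN}_n(\rho_n)$ are at most $\mathrm{PRED}_n(\rho_n)$. This gives necessity, and also the lower bound in the last statement.

Let $n,k\le N$. Suppose that $\{\rho_N\le u\}$ is nonempty, and let $u'>u$. By continuity and compactness, there is a largest $\alpha$ with $\psi_N(\alpha)\le u'$. By (B1), $\{\rho_N\le u\}\subset\mathcal P_\alpha$. The minimax risk on this set with $n$ observations is therefore at most $s_n\psi_n(\alpha)\le s_n(N/n)^\beta u'$. Let $u'\downarrow u$, and note also that $\rho_k\le(N/k)^\beta\rho_N$. We obtain

$$\mathrm{ORAC}_n(\rho_N)\le(N/n)^\beta s_n,\qquad\mathrm{MEAN}_k(\rho_N)\le(N/k)^\beta\,\mathrm{MEAN}_k(\rho_k).$$

Sufficiency follows from (12) with $n=k=\lfloor N/7\rfloor$.

For the last statement, fix $\delta\in(0,1/6)$ and use (13) with $k=\lfloor\delta N\rfloor$ and $n=N-6k$. This gives

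$$\limsup_N\mathrm{PRED}_N(\rho_N)\le(1-6\delta)^{-\beta}\limsup_ns_n.$$

Now let $\delta\downarrow0$. $\square$

### B Proofs for Section 3

**Proof of Theorem 3.** It suffices to estimate $\theta=\langle w,m\rangle$ for $\|w\|=1$. Write $\rho=\rho(P)$.

*Tests.* For $x\in\mathbb D$ and $c\in x\mathbb Z$, apply the assumed rule to $(c-x)w$ and $(c+x)w$. It returns $aw$ with $|a-c|\le x$. Vote "right" if $a>c$, and "left" otherwise. Note that

$$\|aw-m\|^2=(a-\theta)^2+\|m\|^2-\theta^2.$$

Suppose that $t=|\theta-c|\ge x$. The excess loss over the better endpoint is then nonnegative. If the vote names the wrong side of $c$, it is at least $t^2-(t-x)^2\ge xt$. So a wrong vote has probability at most $\rho^2/(xt)$. The majority vote over three blocks is wrong with probability at most $3\rho^4/(xt)^2$.

*Intervals.* Associate $[c-x,\infty)$ with the majority "right" and $(-\infty,c+x]$ with the majority "left". Let $G_x$ be the intersection of these half-lines over $c\in x\mathbb Z$. A half-line can miss $\theta$ only if $t>x$ and the majority is wrong. Summing over both sides of $\theta$ gives

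$$\Pr(\theta\notin G_x)\le6(\rho/x)^4\sum_{i\ge1}i^{-2}\le10(\rho/x)^4.$$

If $y'-y>3x$, some $c\in x\mathbb Z$ satisfies $y+x<c<y'-x$, and its half-line excludes $y$ or $y'$. Hence $G_x$ is compact, possibly empty, and has diameter at most $3x$.

*The estimator.* The compact sets $I_x=\bigcap_{y\in\mathbb D,\,y\ge x}G_y$ are nested, and $\Pr(\theta\notin I_x)\le11(\rho/x)^4$. Let $\hat\theta$ be the smallest point common to all nonempty $I_x$, and zero if all are empty. If $\theta\in I_x$, then $|\hat\theta-\theta|\le3x$. For $y>0$, choosing $x\in\mathbb D\cap(y/6,y/3]$ gives

$$\Pr(|\hat\theta-\theta|>y)\le\min\{1,\,11(6\rho/y)^4\}.$$

Integration yields $\mathbb E(\hat\theta-\theta)^2\le72\sqrt{11}\,\rho^2<(16\rho)^2$. $\square$

**Proof of Proposition 1.** Let $b_1,\dots,b_J$ be orthonormal. Put $z_0=0$ and $z_h=J^{1/p}b_h$ for $h\ge1$, and let $u_h=2^{-h}$ for $0\le h\le J$.

First take $m=\tilde m=z_h$ with $h\ge1$. Then $\tau=0$, so the output for the pilot value $z_h$ is within $c$ of $z_h$ in $p$th mean. Its norm is therefore at least $J^{1/p}-c$ in $p$th mean.

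Now take $m=0$, and let $\tilde m$ be uniform on $\{z_1,\dots,z_J\}$. For $\|w\|\le1$,

$$\mathbb E|\langle w,\tilde m\rangle|^p=\sum_{h=1}^J|\langle w,b_h\rangle|^p\le1.$$

Thus $\tau\le u_0$, and the assumed inequality with $h=0$ bounds the risk by $c$. By the first step, the risk is at least $J^{1/p}-c$. $\square$

**Proof of Proposition 2.** Take distinct target points $x_1,\dots,x_J$. The functions $b_j=\sqrt J\,\mathbb 1_{\{x_j\}}$ are orthonormal for (2). Put

$$a_j=2^j\sqrt J,\qquad m_j=a_jb_j,\qquad o_j=(x_j,m_j(x_j)).$$

For $j\ge1$, let $P_j$ be the point mass at $o_j$, with regression function $m_j$. Let $P_0$ put mass $a_j^{-2}$ on each of the points $(x_j,\pm m_j(x_j))$, $1\le j\le J$, and its remaining mass on $(x_1,0)$. Its regression function is zero. Set $\rho(P_j)=2^j$ for $0\le j\le J$.

Let $\hat m^{(i)}$ return $m_j$ on observing $o_j$ with $j\le i$, and zero otherwise. Its MASE is zero under $P_1,\dots,P_i$ and equals $i\le4^i$ under $P_0$. Hence $\mathrm{ORAC}_1(\rho)\le1$.

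For $\|w\|\le1$, the estimator $\langle w,\hat m^{(J)}\rangle$ is exact under $P_1,\dots,P_J$. Under $P_0$, its mean squared error is $\sum_j\langle w,b_j\rangle^2\le1$. Hence $\mathrm{MEAN}_1(\rho)\le1$.

Finally, for any predictor, let $c_j^2$ be the expected squared norm of its output at $o_j$. If some $c_j\le a_j/2$, its risk under $P_j$ is at least $a_j/2=\rho(P_j)\sqrt J/2$. Otherwise its MASE under $P_0$ is at least $\sum_jc_j^2/a_j^2\ge J/4$. $\square$

### C Proofs for Section 4

**Proof of Corollary 2.** The condition on $h$ gives $\tau_L\le u_h$. By (7), $R_h\le6\gamma(nh^d)^{-1/2}$. Apply (10) conditionally on the training sample and take expectations. $\square$

**Proof of Proposition 3.** Condition on the covariates in the block, and apply the Cauchy–Schwarz inequality to the bias and to the variance. The squared conditional bias is at most $n_1^{-1}\sum_j[m(X^0_{\nu(j)})-m(X^1_j)]^2$. The conditional variance is at most

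$$\frac{\sigma^2}{n_1^2}\sum_i\Big(\sum_{j:\,\nu(j)=i}w_j\Big)^2\le\frac{\sigma^2}{n_1^2}\sum_jN_jw_j^2.$$

Taking expectations and using $\sum_jw_j^2\le n_1$ gives (15). $\square$
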